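\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Counting Occupied Slots: A Short Proof of the Success-Rate Theorem for Token-Choice and Expert-Choice Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mixture-of-Experts (MoE) layer with limited capacity may discard the one token that determines the label of its input. Li et al.\ (2024) bound the probability that this token reaches the right expert under token-choice routing (TCR) and expert-choice routing (ECR). Their TCR proof splits the token positions into ranges, applies two Chernoff bounds, and sums the resulting series. We replace these steps by a single count of an expert's occupied slots. For $s$ tokens, $n$ experts of capacity $C$, and true positive probabilities with sum $P$, the count places the TCR success rate between $CP/(s+nC)$ and $CP/\max\{s,nC\}$. This gives the original rate $\Theta(CP/s)$ with better constants and without the restriction $C\ge48$. It also shows that this rate holds exactly when $nC=O(s)$, a condition left implicit in the original. The two ECR bounds follow, with their original constants, from Markov's inequality. The proof needs no auxiliary lemma.
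\end{abstract}

\section*{Introduction}

An MoE layer sends each token to a few of its experts, and often limits the number of tokens that an expert may process \citep{lepikhin2021,fedus2022}. Under such a limit, an informative token must compete for a slot with uninformative ones. In TCR it loses if too many of them arrive earlier. In ECR it loses if too many of them score higher.

The main theorem of \citet[Theorem 5]{li2024} quantifies both risks, and motivates their proposal to move from TCR to ECR during training. Most of its proof concerns TCR. There the authors estimate, position by position, the probability that the expert still has a free slot, and then add up the estimates. The upper and lower bounds each need their own range of positions, tail inequality and geometric series.

Only the average $a$ of these probabilities enters the theorem, and it can be bounded directly. An expert fed with $s$ uninformative tokens fills $sa/n$ slots in expectation. It never fills more than $C$ slots, and it fills all $C$ whenever some token finds it full. Hence
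\[
C(1-a)\;\le\;\frac{sa}{n}\;\le\;C,
\]
and solving for $a$ gives both TCR bounds.

The paper contributes the following.
\begin{enumerate}
\item \textbf{A first-moment proof for TCR.} It uses no binomial tail estimate, no division into ranges and no series.
\item \textbf{A direct proof for ECR.} Markov's inequality for $2^{-X}$ and $2^{X}$, where $X$ counts the competing tokens, already gives the stated exponents. The general tail lemma is therefore unnecessary in both halves.
\item \textbf{The exact range of the TCR rate.} Our two bounds are within a factor of two for all $s$, $n$ and $C$.
\end{enumerate}

\section*{Related Work}

\subsection*{Routing and Expert Capacity}
TCR with a fixed capacity is used by \citet{lepikhin2021} and \citet{fedus2022}, and ECR is due to \citet{zhou2022}. \citet{chowdhury2023} study MoE training on inputs with one class-discriminative pattern among many irrelevant ones. \citet{li2024} adopt this data model. The notion of training success rate and the theorem reproved here are theirs. More recently, \citet{li2026} compare admission in order of arrival with admission by affinity, in a different model where an expert's candidates are drawn independently. Their theorem gives a necessary capacity for the first rule and, through a concentration bound, a sufficient capacity for the second.

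\subsection*{Load and Blocking}
Comparing the load of a system with the chance of finding it full is an old idea in queueing theory. \citet{sobel1980} bounds the blocking probability of a multiserver system from both sides in terms of its traffic intensity, and \citet{heyman1980} derives the lower bound from conservation of load. Our count is a finite-horizon version of this reasoning. The same two quantities, the expected fraction of the supply used and the probability that some remains, drive the prophet inequality of \citet{chawla2020}. The expected load in our proof is the mean of a truncated binomial variable, which \citet{yan2011} analyzes more finely in his work on correlation gaps.

\subsection*{Binomial Tails}
Applying Markov's inequality to an exponential is the classical method of Bernstein and \citet{chernoff1952}; see \citet{mulzer2018} for an exposition. Our ECR argument is this method with the base fixed at $2$, which avoids optimizing a parameter and then estimating the optimum.

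\subsection*{Positioning of This Work}
The only earlier proof of the theorem that we know is the original one. Our contribution is to see that its longer half follows from load counting alone. For ECR we keep the original reduction to a binomial variable and claim no new technique. None of the results cited above is used in our proof.

\section*{Method}

We describe the two routers, then give the assumptions and the theorem. Statements 1--5 are numbered as in \citet{li2024}. The complete proof is in the Appendix.

\subsection*{Model Architecture}

\paragraph{Backbone.}
Let $s,n,C$ be positive integers. An input consists of tokens $x_1,\dots,x_s$. There are $n$ experts, each with $C$ slots. The router gives token $t$ and expert $i$ an affinity score $\delta_{ti}$. The formula for the score plays no role here.

\paragraph{Routing Strategy.}
Under \textbf{TCR}, each token requests its highest-scoring expert. Requests are handled in the order $t=1,\dots,s$, and a request is accepted if and only if the expert has a free slot. Under \textbf{ECR}, expert $i$ accepts the $C$ tokens with the largest scores $\delta_{ti}$, or all tokens if $C\ge s$.

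\subsection*{Training Success Rate and Expert Capacity}

\begin{assumption}[data]\label{ass:data}
There are $n$ class-discriminative patterns $o_1,\dots,o_n$. An input with label $Y\in[n]$ carries $o_Y$ at one position $K\in[s]$. Its other $s-1$ tokens are class-irrelevant and are drawn independently from a common distribution.
\end{assumption}

\begin{definition}[training success rate]
A router succeeds on an input if expert $Y$ accepts token $K$. Its training success rate is the probability of this event.
\end{definition}

\begin{assumption}[class-discriminative]\label{ass:dis}
The pair $(Y,K)$ is uniform on $[n]\times[s]$. Under TCR, given $(Y,K)=(i,k)$, token $k$ requests expert $i$ with probability $p_i\ge1/n$, independently of the other requests.
\end{assumption}

\begin{assumption}[class-irrelevant]\label{ass:irr}
Condition on $(Y,K)=(i,k)$. Under TCR, the requests of the irrelevant tokens are independent and uniform on $[n]$. Under ECR, each irrelevant token $t$ outranks token $k$ at expert $i$, meaning $\delta_{ti}\ge\delta_{ki}$, independently with probability $q_i$.
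\end{assumption}

This is the model of the original proof, with its conventions written out. That proof uses admission in order of position, the independence stated above, and the rule that an ECR tie counts against $o_i$. It also uses $p_i$ and $1/n$ as the probabilities that a token is sent to expert $i$, although the displayed formulas in the original assumptions compare scores across tokens. We give them the meaning they have in that proof.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data}, \ref{ass:dis} and \ref{ass:irr} hold, and put $P=\sum_{i=1}^n p_i$. For all $s,n,C$,
\begin{equation}\label{eq:tcr}
\frac{CP}{s+nC}\;\le\;\Pr(\text{TCR succeeds})\;\le\;\frac{CP}{\max\{s,nC\}}.
\end{equation}
In particular, $\Pr(\text{TCR succeeds})=\Theta(CP/s)$ if and only if $nC=O(s)$. Moreover,
\begin{equation}\label{eq:ecr}
\Pr(\text{ECR succeeds})\;
\begin{cases}
\le\dfrac1n\displaystyle\sum_{i=1}^n e^{-(s-1)q_i/8} & \text{if } C\le (s-1)q_i/2 \text{ for all } i,\\[12pt]
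\ge 1-e^{-3C/16} & \text{if } C\ge 2sq_i \text{ for all } i.
\end{cases}
\end{equation}
\end{theorem}

Since $1\le P\le n$, the comparison drawn by \citet{li2024} follows by substitution.

\begin{corollary}
Under the same assumptions:
\begin{enumerate}
\item If $q_i\ge q$ for all $i$ and $C\le(s-1)q/2$, then the success rate of ECR is at most $e^{-(s-1)q/8}$, while that of TCR is at least $C/(s+nC)$.
\item If $sq_i\le C^*$ for all $i$ and $C\ge2C^*$, then the success rate of ECR is at least $1-e^{-3C/16}$, while that of TCR is at most $nC/s$.
\end{enumerate}
\end{corollary}

\begin{remark}[comparison with the original statement]
The bounds \eqref{eq:ecr} are exactly those of \citet{li2024}. Their TCR rate $\Theta(CP/s)$ is printed without a condition on $nC$, but some condition is necessary: for $p_i=1$, $n=s$ and $C=s/2$, the quantity $CP/s=s/2$ is unbounded. Their proof of the lower bound sums over positions up to $\lfloor1+nC/2\rfloor$, so it tacitly assumes $nC<2s$. It also assumes $C\ge48$. In that range it places the success rate between $\frac15CP/s$ and $10\,CP/s$.

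For $nC<2s$ and every $C\ge1$, inequality \eqref{eq:tcr} places the rate between $\frac13CP/s$ and $CP/s$. It also covers the whole regime $n=\Theta(1)$, $C<s$ of their corollary. Thus Theorem \ref{thm:main} proves the printed rate wherever it is true, and gives the correct order $P/n$ when $nC\ge s$.
\end{remark}

\section*{Conclusion}

The probability that an expert has room for the informative token is proportional to its expected load, and that load is bounded in terms of the same probability. This determines the TCR success rate within a factor of two for every capacity, and up to a factor $1+o(1)$ when $nC=o(s)$. Together with two applications of Markov's inequality for ECR, it proves the success-rate theorem of \citet{li2024}.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{1) TCR.}
Consider an auxiliary input of $s$ irrelevant tokens, whose requests are independent and uniform on $[n]$, and fix an expert. Let $L$ be the number of tokens it accepts, and let $a_k$ be the probability that it has a free slot just before token $k$. By symmetry, $a_k$ is the same for every expert. Put $a=\frac1s\sum_{k=1}^s a_k$.

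Token $k$ requests the expert with probability $1/n$, independently of the earlier tokens, so $\E L=\sum_k a_k/n=sa/n$. We always have $0\le L\le C$, and $L=C$ if the expert is full just before token $k$. Hence $C(1-a_k)\le\E L\le C$ for every $k$. Averaging over $k$ gives
\[
C(1-a)\le\frac{sa}{n}\le C.
\]
Together with $a\le1$, this says
\begin{equation}\label{eq:a}
\frac{C}{s+nC}\le\frac an\le\frac{C}{\max\{s,nC\}}.
\end{equation}

In a real input with $(Y,K)=(i,k)$, the first $k-1$ tokens are also irrelevant, so TCR succeeds with probability $p_ia_k$. Averaging over $i$ and $k$ gives $\Pr(\text{TCR succeeds})=Pa/n$, and \eqref{eq:a} becomes \eqref{eq:tcr}. The ratio of the success rate to $CP/s$ therefore lies between $s/(s+nC)$ and $\min\{1,s/(nC)\}$, so it is $\Theta(1)$ exactly when $nC=O(s)$.

\medskip
\textbf{2) ECR.}
Condition on $Y=i$. Let $X$ be the number of irrelevant tokens that outrank $o_i$ at expert $i$, and put $\mu=(s-1)q_i$. ECR succeeds exactly when $X<C$. By independence and $1+u\le e^u$,
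\[
\E\,2^{-X}=(1-q_i/2)^{s-1}\le e^{-\mu/2},
\qquad
\E\,2^{X}=(1+q_i)^{s-1}\le e^{\mu}.
\]
Now use Markov's inequality and $0.69<\ln2<0.7$. In the first case of \eqref{eq:ecr} we have $C\le\mu/2$, so
\[
\Pr(X<C)\le2^{C}\,\E\,2^{-X}\le e^{0.7C-\mu/2}\le e^{-0.15\mu}\le e^{-\mu/8}.
\]
In the second case we have $\mu\le C/2$, so
\[
\Pr(X\ge C)\le2^{-C}\,\E\,2^{X}\le e^{-0.69C+\mu}\le e^{-0.19C}\le e^{-3C/16}.
\]
Averaging over $i$ gives \eqref{eq:ecr}.
\end{proof}

\end{document}
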